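\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{illustration}{Illustration}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}

\title{Two Levels Force a Pivotal Score: An Exact Criterion for Conditional Validity in Split Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{laplante} showed that, for i.i.d.\ data, a nonconformity score is independent of the features, or pivotal, if and only if the conditional and marginal coverages of split conformal prediction coincide at every miscoverage level and every calibration size. We replace this identity by the inequality that defines conditional validity, keep only finitely many levels, each with an arbitrary set of calibration sizes, and determine exactly when pivotality still follows. It does if and only if at least two of the levels $\alpha$ satisfy $\sum 1/n=\infty$, where the sum runs over the admitted sizes $n$ for which the fractional part of $(n+1)\alpha$ is at most $e^{-n}$. In particular, conditional validity at $90\%$ and $95\%$ for all large $n$ forces a pivotal score, validity at a single level never does, and whether an irrational level counts is decided by its continued fraction. For continuous scores and two rational levels, we also show that validity up to calibration size $N$ forces the conditional and marginal score distributions to be within Kolmogorov--Smirnov distance $O(N^{-\kappa})$, for some $\kappa>0$.
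\end{abstract}

\section*{Introduction}

Split conformal prediction \citep{vovk2005} turns any nonconformity score into a prediction region whose coverage, averaged over the features, is at least $1-\alpha$. One would often like the same inequality to hold given the features. No nontrivial method achieves this for all distributions \citep{vovk2012,lei,barber}. For a given distribution, however, it holds as soon as the score is \emph{pivotal}, that is, independent of the features, and several methods are designed to approach this situation \citep{chernozhukov,izbicki,laplante}.

Is pivotality also necessary? \citet[Theorem~1]{laplante} proved that it is, if conditional and marginal coverage are required to be \emph{equal} for \emph{all} levels $\alpha$ and \emph{all} calibration sizes $n$. The proof draws on the infinitely many levels $\alpha=1/(n+1)$, at which the threshold is the largest calibration score. A user asks for much less: a few fixed levels, and only the inequality. Since the threshold concentrates as $n$ grows, one might expect such a requirement to fix a few conditional quantiles of the score and leave the rest of its distribution free.

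We show that two levels can already fix the whole distribution, and we find all the finite sets of levels and all the sets of sizes for which this happens. The answer depends on the small over-coverage created by rounding $(n+1)(1-\alpha)$ up to an integer.

\subsection*{Main Contributions}

In this paper, we:
\begin{itemize}[itemsep=0pt]
\item give a necessary and sufficient condition, on any finite set of levels and any sets of calibration sizes, for conditional validity to be equivalent to pivotality, which contains Theorem~1 of \citet{laplante} as a special case (Subsection~\ref{sub:main});
\item construct a smooth, conditionally valid and non-pivotal score whenever the condition fails (Subsection~\ref{sub:construction});
\item prove a quantitative version that uses two levels and finitely many sizes (Subsection~\ref{sub:finite});
\item show that validity on a set of levels of almost full Lebesgue measure need not imply pivotality, although equality of coverages at one level does (Subsection~\ref{sub:limits}).
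\end{itemize}

\section{Theoretical Framework}

We fix the notation, define conditional validity, and express it through a family of integrals. Regular conditional distributions are assumed to exist. The letter $C$ denotes constants that do not depend on the calibration size and may change from line to line.

\subsection{Split Conformal Prediction Setting}

Let $s:\mathcal X\times\mathcal Y\to\R$ be a fixed measurable score, $(X,Y)\sim P_{XY}$ and $S\coloneqq s(X,Y)$. We write $F_S$ and $F_{S\mid X=x}$ for the marginal and conditional distribution functions of $S$, and $Q$ for the quantile function of $F_S$.

\begin{assumption}[I.i.d.\ Data]\label{ass:iid}
The calibration points $(X_i,Y_i)_{i\le n}$ and the test point $(X_{n+1},Y_{n+1})$ are independent with law $P_{XY}$.
\end{assumption}

Assumption~\ref{ass:iid} is in force throughout. The next one is used only where it is mentioned.

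\begin{assumption}[Continuous Score]\label{ass:cont}
The function $F_S$ is continuous.
\end{assumption}

For $n\ge1$ and $\alpha\in(0,1)$, we always write
\[
m\coloneqq n+1,\qquad \tau\coloneqq1-\alpha,\qquad k\coloneqq\lceil m\tau\rceil,\qquad \theta=\theta_{n,\alpha}\coloneqq k-m\tau .
\]
Thus $\theta_{n,\alpha}$ is the fractional part of $(n+1)\alpha$. Let $\hat q$ be the $k$-th smallest calibration score, with $\hat q=+\infty$ if $k=n+1$, and let $\widehat C_{1-\alpha}(x)\coloneqq\{y:s(x,y)\le\hat q\}$. The conditional and marginal coverages, both averaged over the calibration data, are
\[
c_{n,\alpha}(x)\coloneqq\mathbb P\left(Y_{n+1}\in\widehat C_{1-\alpha}(x)\mid X_{n+1}=x\right),\qquad \bar c_{n,\alpha}\coloneqq\E[c_{n,\alpha}(X)].
\]

\subsection{Pivotal Scores and Conditional Validity}

\begin{definition}[Pivotal and Valid Scores]\label{def:valid}
The score is pivotal if $S$ is independent of $X$. It is valid at $(n,\alpha)$ if
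\begin{equation}\label{eq:valid}
c_{n,\alpha}(X)\ge\bar c_{n,\alpha}-\frac{\theta_{n,\alpha}}{n+1}\qquad\text{almost surely}.
\end{equation}
\end{definition}

\begin{remark}
Under Assumption~\ref{ass:cont}, $\bar c_{n,\alpha}=k/m=1-\alpha+\theta/m$, so \eqref{eq:valid} is exactly the usual requirement
\[
c_{n,\alpha}(X)\ge1-\alpha\qquad\text{almost surely}.
\]
The form \eqref{eq:valid} lets us include scores with atoms, without counting the over-coverage due to ties. With or without atoms, it is implied by the identity $c_{n,\alpha}(X)=\bar c_{n,\alpha}$ of \citet{laplante}.
\end{remark}

\begin{definition}[Determining Design]
A design consists of a finite nonempty set of levels $A\subset(0,1)$ and, for each $\alpha\in A$, a set $\cN_\alpha$ of positive integers. It is determining if, for every distribution and every score, validity at all $(n,\alpha)$ with $\alpha\in A$ and $n\in\cN_\alpha$ is equivalent to pivotality.
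\end{definition}

\subsection{An Integral Representation}

We work in the logit variable. Let $\psi(t)\coloneqq\log(1+e^t)$, so that $\psi'$ is the logistic function and $0<\psi''\le1/4$. For $\tau\in(0,1)$, put
\[
t_\tau\coloneqq\log\frac{\tau}{1-\tau},\qquad \phi_\tau(t)\coloneqq\psi(t)-\psi(t_\tau)-\tau(t-t_\tau).
\]
This is the Kullback--Leibler divergence $D_{KL}(\mathrm{Ber}(\tau)\,\|\,\mathrm{Ber}(\psi'(t)))$. It is strictly convex, vanishes only at $t_\tau$, grows linearly at $\pm\infty$, and is at most $(t-t_\tau)^2/8$. For bounded measurable $h$ and $k\le n$, define
\[
D_{n,\alpha}(h)\coloneqq\frac1Z\int_\R h(t)\,e^{\theta(t-t_\tau)-m\phi_\tau(t)}\,dt,\qquad Z\coloneqq\int_\R e^{\theta(t-t_\tau)-m\phi_\tau(t)}\,dt .
\]
For $k=n+1$, set $D_{n,\alpha}(h)\coloneqq0$.

\begin{lemma}[Beta Representation]\label{lem:beta}
Let $h_x(t)\coloneqq(F_{S\mid X=x}-F_S)\big(Q(\psi'(t))\big)$. Then
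\[
c_{n,\alpha}(x)-\bar c_{n,\alpha}=D_{n,\alpha}(h_x).
\]
If $k\le n$, then $Z\ge m^{-1/2}$, and $D_{n,\alpha}(g\circ\psi')=\E[g(U)]$ for bounded $g$ and $U\sim\mathrm{Beta}(k,m-k)$.
\end{lemma}

See Appendix~\ref{pf:beta} for the proof. A pivotal score has $h_x=0$ for almost every $x$, so its conditional and marginal coverages agree and it is valid at every pair. Only the converse is in question.

\section{Related Work}

\paragraph{Pivotal Scores and Coverage Gaps.}
The closest result is Theorem~1 of \citet{laplante}, whose proof uses the case $k=n$ of the beta representation and the density of polynomials. Lemma~1 of the same paper bounds $|c_{n,\alpha}(x)-\bar c_{n,\alpha}|$ by
\[
d_{KS}(F_{S\mid X=x},F_S)\coloneqq\sup_{v\in\R}|F_{S\mid X=x}(v)-F_S(v)|.
\]
Further upper bounds on conditional coverage errors are given by \citet{min}, \citet{conrad} and \citet{park}. These bounds pass from properties of the score to coverage, whereas we argue in the opposite direction.

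\paragraph{Expected Order Statistics.}
The same beta integrals occur in the classical question of which expected order statistics determine a distribution \citep{arnold}. \citet{pollak} showed that one order statistic per sample size is enough. \citet{hill} used M\"untz's theorem to show that expected maxima along sizes with $\sum1/n=\infty$ are enough. The first argument transfers to equality of coverages at one level (Proposition~\ref{prop:limits}), but Theorem~\ref{thm:main} shows that its conclusion is false for validity. The second concerns the levels $1/(n+1)$, which tend to zero.

\paragraph{Powers of a Two-to-One Function.}
\citet{jamingsimon} observed that the powers of a function with one interior extremum leave an antisymmetric component undetected, and that the powers of two suitable translates of the cosine can be complete. \citet[Theorem~3.1]{jamingkellay} proved Fourier uniqueness for measures on a curve by iterating the composition of two reflections of that curve. Our sufficiency proof borrows both ideas. For two translates of the cosine, Jaming and Simon prove the necessity of the M\"untz condition in part and conjecture the general case. Our family of functions is different, and we need a necessity statement for any finite number of them (Proposition~\ref{prop:annihilate}).

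\paragraph{Analytic and Arithmetic Tools.}
Lemmas~\ref{lem:unique} and~\ref{lem:biorth} are variants of classical facts about bounded holomorphic functions and biorthogonal systems of exponentials \citep{boas,luxemburg}. We prove them in the form we need. The series in Corollary~\ref{cor:all} is a one-sided version of the one used by \citet{perez} in holomorphic dynamics.

\section{Characterization and Guarantees}

\subsection{The Exact Criterion}\label{sub:main}

The smaller $\theta_{n,\alpha}$ is, the less room \eqref{eq:valid} leaves. The following definition measures how often almost no room is left.

\begin{definition}[Binding Level]
A level $\alpha$ of a design is binding if
\[
\sum_{n\in\cN_\alpha:\ \theta_{n,\alpha}\le e^{-n}}\frac1n=\infty .
\]
\end{definition}

Replacing $e^{-n}$ by $e^{-an}$, for any $a>0$, gives the same notion (Lemma~\ref{lem:arith}). A rational level with reduced denominator $q$ is binding if and only if $\sum1/n$ diverges over those $n\in\cN_\alpha$ for which $q$ divides $n+1$.

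\begin{theorem}[Conditional Validity and Pivotality]\label{thm:main}
For any design, the following are equivalent:
\begin{enumerate}[label=(\arabic*),noitemsep]
\item the design is determining;
\item at least two of its levels are binding.
\end{enumerate}
If $(2)$ fails, there is a non-pivotal score, valid on the whole design, with $X\sim\mathrm{Unif}(-1,1)$ and $S\sim\mathrm{Unif}(0,1)$, whose conditional density is $C^\infty$ on $[-1,1]\times[0,1]$ and takes values in $[1/2,3/2]$.
\end{theorem}

Appendix~\ref{pf:main} contains the proof.

\medskip
For example, a continuous score whose conditional coverage is at least $90\%$ for $\alpha=0.1$ and at least $95\%$ for $\alpha=0.05$, at the sizes $n=20p-1$ with $p$ prime, is pivotal. It is then conditionally valid at every level and every size. Since Theorem~\ref{thm:main} does not assume continuity, it contains Theorem~1 of \citet{laplante}. When all large sizes are admitted, the criterion depends only on the arithmetic of the levels.

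\begin{corollary}[All Large Calibration Sizes]\label{cor:all}
Suppose $\cN_\alpha$ contains all large integers. Then $\alpha$ is binding if and only if it is rational, or it is irrational and its continued fraction convergents $p_i/q_i$, indexed from $p_0/q_0=0/1$, satisfy
\[
\sum_{i\ge2,\ i\text{ even}}\frac{\log\log q_{i+1}}{q_i}=\infty .
\]
These levels form a residual subset of $(0,1)$ of Lebesgue measure zero, which contains no irrational algebraic number.
\end{corollary}

This is proved in Appendix~\ref{pf:all}. The failure of a single level can be seen in closed form.

\begin{illustration}
Let $X\sim\mathrm{Unif}(-1,1)$ and $F_{S\mid X=x}(u)=u+x\,u(1-u)(1-2u)$ on $[0,1]$. Then $S$ is uniform and not pivotal. Lemma~\ref{lem:beta} gives
\[
c_{n,\alpha}(x)=\frac km+x\,\frac{k(m-k)(m-2k)}{m(m+1)(m+2)} .
\]
For $\alpha=1/2$, this equals $1/2$ if $n$ is odd, and $\frac12+\frac1{2(n+1)}-\frac{xn}{4(n+1)(n+3)}>\frac12$ if $n$ is even. The score is therefore valid at this level for every $n$.
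\end{illustration}

\subsection{Reflections and the Construction of Non-Pivotal Scores}\label{sub:construction}

The number two appears because $\phi_\tau$ takes each positive value twice.

\begin{lemma}[Reflections]\label{lem:reflect}
For each $\tau\in(0,1)$ there is a real-analytic involution $\sigma_\tau$ of $\R$, with negative derivative and fixed point $t_\tau$, such that $\phi_\tau(t')=\phi_\tau(t)$ if and only if $t'\in\{t,\sigma_\tau(t)\}$. If $\tau_1<\tau_2$, the increasing map $T\coloneqq\sigma_{\tau_2}\circ\sigma_{\tau_1}$ satisfies $T(t)\ge t+8(\tau_2-\tau_1)$ for all $t$.
\end{lemma}

See Appendix~\ref{pf:reflect} for the proof.

\medskip
A binding level forces the primitives of the functions $h_x$, averaged over any set of features, to be invariant under $\sigma_\tau$. Two binding levels make them invariant under $T$, whose orbits escape to infinity, and this makes them constant.

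For the converse, we must respect one such symmetry and, simultaneously, satisfy infinitely many nearly exact constraints at each remaining level. This is done by the next result.

\begin{proposition}[Simultaneous Annihilation]\label{prop:annihilate}
Let $\tau_0,\dots,\tau_r\in(0,1)$ be distinct. There is a compact set $K\subset\R\setminus\{t_{\tau_0},\dots,t_{\tau_r}\}$ with the following property. For every set $\Lambda$ of positive integers with $\sum_{m\in\Lambda}1/m<\infty$, some nonzero real $C^\infty$ function $h$ supported in $K$ satisfies
\[
\int h\,e^{-m\phi_{\tau_0}}\,dt=0\quad(m\ge1),\qquad \int h\,e^{-m\phi_{\tau_j}}\,dt=0\quad(m\in\Lambda,\ 1\le j\le r).
\]
\end{proposition}

The proof is in Appendix~\ref{pf:annihilate}. M\"untz's theorem alone does not give this, since a union of incomplete systems may be complete. We assign to each level an interval on which its kernel is exponentially larger than on the rest of the support. The constraints of different levels then decouple, up to a small perturbation of the identity on $\ell^1$.

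\subsection{Finitely Many Calibration Sizes}\label{sub:finite}

By Theorem~\ref{thm:main}, finitely many sizes never force exact pivotality. With two rational levels they force it approximately, uniformly over the features and the distribution.

\begin{theorem}[Quantitative Two-Level Bound]\label{thm:finite}
Let $\alpha_1\ne\alpha_2$ be rational levels. There are $C,\kappa>0$, depending only on these levels, with the following property. If Assumption~\ref{ass:cont} holds and the score is valid at $(n,\alpha_1)$ and $(n,\alpha_2)$ for all $n\le N$, then for $P_X$-almost every $x$,
\[
\sup_{n\ge1}\ \sup_{\alpha\in(0,1)}|c_{n,\alpha}(x)-\bar c_{n,\alpha}|\le d_{KS}(F_{S\mid X=x},F_S)\le CN^{-\kappa}.
\]
\end{theorem}

We prove this in Appendix~\ref{pf:finite}.

\begin{remark}
We have not optimized $\kappa$, but it cannot exceed $1$. Write $u=(1-\cos\omega)/2$ with $\omega\in[0,\pi]$, let $d=N+4$, and put $g(u)=\sin^3\omega\,\cos(d\omega)/(5d)$. Then $g(0)=g(1)=0$, $|g'|\le1$ and $\|g\|_\infty\ge1/(8d)$. Moreover, $\int_0^1gp\,du=0$ for polynomials $p$ of degree less than $N$, because $p(u)\sin^4\omega$ is a cosine polynomial of degree less than $d$. By Lemma~\ref{lem:beta}, the model $F_{S\mid X=x}(u)=u+xg(u)$, with $X$ uniform on $\{-1,1\}$, is valid at every level for all $n\le N$.
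\end{remark}

\subsection{Infinitely Many Levels and Exact Coverage}\label{sub:limits}

Two simple facts place Theorem~\ref{thm:main} in context. A very large set of levels may fail to replace two binding ones, and the inequality \eqref{eq:valid} behaves differently from equality of coverages.

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}[label=(\roman*),noitemsep]
\item For every $\varepsilon\in(0,1/4)$, there are a compact set $A\subset(0,1)$ of Lebesgue measure at least $1-4\varepsilon$ and a non-pivotal score satisfying Assumption~\ref{ass:cont} that is valid at $(n,\alpha)$ for all $n\ge1$ and $\alpha\in A$.
\item If, for one level $\alpha$, the identity $c_{n,\alpha}(X)=\bar c_{n,\alpha}$ holds almost surely for all large $n$, then the score is pivotal.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{pf:limits}. Part (ii) is the analogue of the theorem of \citet{pollak}.

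\section*{Conclusion and Perspectives}

We have determined, for finitely many levels and arbitrary calibration sizes, when conditional validity of split conformal prediction is equivalent to pivotality. Two ordinary levels are enough. Thus a fixed score that is to be conditionally valid at $90\%$ and $95\%$, whatever the calibration size, must have its whole conditional distribution normalized, which is the aim of the PIT correction of \citet{laplante}. Matching two conditional quantiles is not sufficient.

These conclusions concern exact validity. For any finite set of levels and any $a>0$, a shortfall of at most $e^{-an}$ is compatible with a non-pivotal score: use the model \eqref{eq:model} below with $h$ supported where all the relevant $\phi_\tau$ exceed $a+1$.

We leave open the best exponent in Theorem~\ref{thm:finite}, a criterion for infinite sets of levels, and a criterion for equality of coverages along arbitrary sets of sizes.

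\newpage
\appendix
\section{Proofs}

When several values $\tau_j$ are in play, we abbreviate $t_{\tau_j},\phi_{\tau_j},\sigma_{\tau_j}$ to $t_j,\phi_j,\sigma_j$.

\subsection{Proof of Lemma~\ref{lem:beta}}\label{pf:beta}

\begin{proof}
If $k=n+1$, both coverages equal $1$. Otherwise, $\hat q$ is independent of the test point and has the law of $Q(U)$ with $U\sim\mathrm{Beta}(k,m-k)$. Hence
\[
c_{n,\alpha}(x)-\bar c_{n,\alpha}=\E\big[(F_{S\mid X=x}-F_S)(Q(U))\big].
\]
The substitution $u=\psi'(t)$ turns $u^{k-1}(1-u)^{m-k-1}\,du$ into $e^{kt-m\psi(t)}\,dt$. As $k=m\tau+\theta$, this is proportional to $e^{\theta(t-t_\tau)-m\phi_\tau(t)}\,dt$. Finally, $Z\ge\int_0^\infty e^{-mv^2/8}\,dv\ge m^{-1/2}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reflect}}\label{pf:reflect}

\begin{proof}
The chord slope $\Psi(t,t')\coloneqq\int_0^1\psi'(t+v(t'-t))\,dv$ is symmetric and real-analytic, and its partial derivatives lie in $(0,1/8]$. For fixed $t$, it increases from $0$ to $1$ as $t'$ runs over $\R$. Define $\sigma_\tau(t)$ by $\Psi(t,\sigma_\tau(t))=\tau$. By symmetry and the implicit function theorem, $\sigma_\tau$ is an analytic involution with negative derivative. It fixes $t_\tau$, and the identity
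\[
\phi_\tau(t')-\phi_\tau(t)=(t'-t)\big(\Psi(t,t')-\tau\big)
\]
gives the level sets of $\phi_\tau$. Lastly, with $v=\sigma_1(t)$ we have $\Psi(v,T(t))-\Psi(v,t)=\tau_2-\tau_1$, so $T(t)-t\ge8(\tau_2-\tau_1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

For $a>0$, let $R_a(\alpha)\coloneqq\{n\ge1:\theta_{n,\alpha}\le e^{-an}\}$. We first show that the value of $a$ is immaterial.

\begin{lemma}\label{lem:arith}
If $0<a<a'$, then $\sum_{n\in R_a(\alpha)\setminus R_{a'}(\alpha)}1/n<\infty$.
\end{lemma}

\begin{proof}
If $\alpha$ is rational, $\theta_{n,\alpha}$ takes finitely many values, so the index set is finite. Let $\alpha$ be irrational. We use the following standard facts \citep{khinchin}. A reduced fraction $p/q$ with $|\alpha-p/q|<1/(2q^2)$ is a convergent. The convergents below $\alpha$ are those of even index. The $q_i$ grow at least geometrically. Finally, $\lambda_i\coloneqq-\log|q_i\alpha-p_i|$ lies between $\log q_{i+1}$ and $\log(2q_{i+1})$.

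For large $n\in R_a(\alpha)$ we have $0<\alpha-\lfloor m\alpha\rfloor/m<1/(2m^2)$. Hence $\lfloor m\alpha\rfloor/m=p_i/q_i$ for an even $i$, and for some integer $l\ge1$,
\begin{equation}\label{eq:cf}
m=lq_i,\qquad \theta_{n,\alpha}=le^{-\lambda_i},\qquad m\le2n\le2\lambda_i/a .
\end{equation}
If also $n\notin R_{a'}(\alpha)$, then $\lambda_i<a'n+\log l\le(a'+1)m$. So a given $i$ accounts for at most $2\lambda_i/(aq_i)$ values of $m$, each with $1/m\le(a'+1)/\lambda_i$. Their contribution to $\sum1/m$ is at most $2(a'+1)/(aq_i)$, which is summable in $i$.
\end{proof}

\begin{lemma}\label{lem:unique}
Let $G$ be holomorphic on $\{\operatorname{Re}z>-1\}$, with $|G|\le C_G$ on $\{\operatorname{Re}z\ge0\}$. Suppose that, for every $a>0$, the sum of $1/n$ over the integers $n\ge1$ with $|G(n)|\le e^{-an}$ is infinite. Then $G\equiv0$.
\end{lemma}

\begin{proof}
Fix $L\ge1$ and put $a=4L+9$. Choose a finite set $\Lambda$ of such integers with $L\le\sum_{n\in\Lambda}1/n\le L+1$, and let
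\[
B(\zeta)\coloneqq\prod_{n\in\Lambda}\frac{n-\zeta}{n+\zeta}.
\]
For $n\in\Lambda$, we have $1/|B'(n)|=2n\prod_{l\in\Lambda\setminus\{n\}}(l+n)/|l-n|$. Each ratio $(l+n)/|l-n|$ is at least $1$. Their product over all $l\le2n$ with $l\ne n$ is $(3n)!/(2\,n!^3)\le27^n/2$, and for $l>2n$ the ratio is at most $e^{4n/l}$. Therefore
\[
1/|B'(n)|\le n\,27^ne^{4n(L+1)}\le ne^{(a-1)n}.
\]
Let $0<z\le1/2$, and apply the residue theorem to $G(\zeta)/\big(B(\zeta)(\zeta^2-z^2)\big)$ on large right half-discs. Since $|B|=1$ on the imaginary axis and $|B|\to1$ at infinity,
\[
\frac{|G(z)|}{2zB(z)}\le\frac1{2\pi}\int_\R\frac{C_G\,d\xi}{\xi^2+z^2}+\sum_{n\ge1}\frac{ne^{-n}}{n^2-1/4}\le\frac{C_G}{2z}+1 .
\]
As $0<B(z)\le e^{-2zL}$, we get $|G(z)|\le(C_G+1)e^{-2zL}$. Letting $L\to\infty$ shows that $G$ vanishes on $(0,1/2]$, hence everywhere.
\end{proof}

\begin{proof}[Proof of $(2)\Rightarrow(1)$]
Pivotal scores are valid by Lemma~\ref{lem:beta}. Conversely, suppose the score is valid on the design. Fix a measurable $V\subseteq\mathcal X$ and put
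\[
\Gamma(v)\coloneqq\operatorname{Cov}\big(\mathbb I\{X\in V\},\mathbb I\{S\le v\}\big),\qquad h(t)\coloneqq\Gamma\big(Q(\psi'(t))\big)=\E\big[\mathbb I\{X\in V\}h_X(t)\big].
\]
The covariance of two indicators is at most the probability of either event in absolute value, so
\begin{equation}\label{eq:gamma}
|\Gamma|\le\min(F_S,1-F_S),\qquad|\Gamma(v)-\Gamma(v')|\le|F_S(v)-F_S(v')|.
\end{equation}
Since $F_S(Q(u))\ge u$, it follows that $|h(t)|\le1-\psi'(t)\le\min(1,e^{-t})$.

\smallskip
\emph{Step 1: a binding level gives a symmetry.} Let $\alpha$ be binding and $n\in\cN_\alpha$. The variable $c_{n,\alpha}(X)-\bar c_{n,\alpha}$ is centered and at least $-\theta/m$. Integrating it over $\{X\in V\}$ and over the complement, we obtain $|D_{n,\alpha}(h)|\le\theta/m$ from Lemma~\ref{lem:beta}. The function
\[
G(z)\coloneqq\int_\R h(t)\,e^{-(z+1)\phi_\tau(t)}\,dt
\]
is holomorphic for $\operatorname{Re}z>-1$ and bounded for $\operatorname{Re}z\ge0$. We have $|e^{\theta v}-1|\le\theta|v|e^{|v|}$, and $\phi_\tau$ is nonnegative and grows linearly. So for all large $n\in\cN_\alpha$ we have $Z\le C$ and
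\[
|G(n)|\le Z\,|D_{n,\alpha}(h)|+\theta\int_\R|t-t_\tau|\,e^{|t-t_\tau|-m\phi_\tau(t)}\,dt\le C\theta_{n,\alpha}.
\]
For any $a>0$, Lemma~\ref{lem:arith} shows that $\sum1/n$ diverges over $\cN_\alpha\cap R_{a+1}(\alpha)$, and all large $n$ in this set satisfy $|G(n)|\le e^{-an}$. By Lemma~\ref{lem:unique}, $G\equiv0$.

By uniqueness for the Laplace transform, the image under $\phi_\tau$ of the finite signed measure $he^{-\phi_\tau}\,dt$ is zero. Integrating $y\mapsto e^y\,\mathbb I\{y\le\phi_\tau(t)\}$ against this image shows that $h$ has zero integral between $t$ and $\sigma_\tau(t)$. Thus $H(t)\coloneqq\int_t^\infty h$ satisfies $H\circ\sigma_\tau=H$.

\smallskip
\emph{Step 2: two symmetries force $h=0$.} Apply Step 1 to two binding levels, with $\tau_1<\tau_2$. Then $H\circ T=H$, with $T$ as in Lemma~\ref{lem:reflect}. The iterates $T^j(t)$ tend to $+\infty$, and $|H(t)|\le e^{-t}$. Hence $H\equiv0$, and $\Gamma(Q(u))=0$ for almost every $u\in(0,1)$.

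\smallskip
\emph{Step 3: independence.} Let $v\in\R$. If $F_S(v)=0$, then $\Gamma(v)=0$ by \eqref{eq:gamma}. Otherwise, let $u$ increase to $F_S(v)$ through points with $\Gamma(Q(u))=0$. Then $Q(u)\le v$, and \eqref{eq:gamma} gives $|\Gamma(v)|\le F_S(v)-u\to0$. So $\Gamma\equiv0$ for every $V$, which means that $S$ is independent of $X$.
\end{proof}

\begin{proof}[Proof of $(1)\Rightarrow(2)$ and of the last assertion]
We use Proposition~\ref{prop:annihilate}, which is proved independently in Appendix~\ref{pf:annihilate}. Suppose that at most one level is binding. Write $A=\{\alpha_0,\dots,\alpha_r\}$ so that $\alpha_1,\dots,\alpha_r$ are not binding, and let $\tau_j=1-\alpha_j$. Take $K$ from Proposition~\ref{prop:annihilate}, and choose $a\in(0,1)$ with $\phi_j\ge2a$ on $K$ for all $0\le j\le r$. By Lemma~\ref{lem:arith}, the set
\[
\Lambda\coloneqq\bigcup_{j=1}^r\{n+1:n\in\cN_{\alpha_j}\cap R_a(\alpha_j)\}
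\]
has summable reciprocals. Let $h$ be the function that the proposition provides for $\Lambda$.

Consider a pair $(n,\alpha_j)$ of the design. If $j=0$ or $m\in\Lambda$, then $\int he^{-m\phi_j}=0$, so
\[
|D_{n,\alpha_j}(h)|\le\sqrt m\int_K|h(t)|\,\big|e^{\theta(t-t_j)}-1\big|\,e^{-m\phi_j(t)}\,dt\le C\theta\sqrt m\,e^{-2am}.
\]
Otherwise $\theta>e^{-an}>e^{-am}$, and
\[
|D_{n,\alpha_j}(h)|\le C\sqrt m\,e^{-2am}\le C\theta\sqrt m\,e^{-am}.
\]
In both cases $|D_{n,\alpha_j}(h)|\le C\theta/m$, with one constant for the whole design.

Define $g\in C_c^\infty(0,1)$ by $g\circ\psi'=h$. For small $\delta>0$, consider the score $s(x,y)=y$ in the model
\begin{equation}\label{eq:model}
X\sim\mathrm{Unif}(-1,1),\qquad\mathbb P(Y\le u\mid X=x)=u+\delta xg(u),\quad u\in[0,1].
\end{equation}
The conditional density $1+\delta xg'(u)$ is smooth and lies in $[1/2,3/2]$. The score is uniform on $(0,1)$, and $h_x=\delta xh$. If $\delta C\le1$, Lemma~\ref{lem:beta} gives \eqref{eq:valid} on the whole design. Since $g\ne0$, the score is not pivotal.
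\end{proof}

\subsection{Proof of Corollary~\ref{cor:all}}\label{pf:all}

\begin{proof}
For rational $\alpha$, $\theta_{n,\alpha}$ vanishes along an arithmetic progression, so $\alpha$ is binding. Let $\alpha$ be irrational. For even $i\ge2$, let $\Sigma_i$ be the sum of $1/m$ over those $n\in R_1(\alpha)$ with $\lfloor m\alpha\rfloor/m=p_i/q_i$. As in Lemma~\ref{lem:arith}, these disjoint groups contain all but finitely many elements of $R_1(\alpha)$, and their members satisfy \eqref{eq:cf} with $a=1$.

Conversely, a multiple $m=lq_i\le\lambda_i/2$ satisfies $0<m\alpha-lp_i\le me^{-2m}\le e^{-m}$, so it contributes to $\Sigma_i$. Comparing with harmonic sums,
\[
\frac1{q_i}\log\frac{\lambda_i}{2q_i}\le\Sigma_i\le\frac{1+\log(2\lambda_i)}{q_i}.
\]
Since $\log\lambda_i=\log\log q_{i+1}+O(1)$ and $\sum_i\log(2q_i)/q_i<\infty$, the criterion follows.

For a binding irrational level, $R_1(\alpha)$ is infinite, so $\alpha$ is a Liouville number. Such numbers are transcendental and form a null set. Finally, for each integer $L$, consider the set of $\alpha$ for which the sum of $1/n$ over $\{n:0<\theta_{n,\alpha}<e^{-n}\}$ exceeds $L$. It is open, and it contains an interval immediately to the right of each rational in $(0,1)$. The intersection of these dense open sets consists of binding levels.
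\end{proof}

\subsection{Proof of Proposition~\ref{prop:annihilate}}\label{pf:annihilate}

We need a biorthogonal system on a prescribed interval, and a lemma that excludes coincidences between reflections.

\begin{lemma}\label{lem:biorth}
Let $\Lambda$ be a set of positive integers with $\sum_{l\in\Lambda}1/l<\infty$, let $\Lambda_M\coloneqq\Lambda\cap[M,\infty)$, and let $y_-<y_+$. For all large $M$, there are real $C^\infty$ functions $b_m$, $m\in\Lambda_M$, supported in $[y_-,y_+]$, such that
\[
\int b_m(y)\,e^{-l(y-y_+)}\,dy=\mathbb I\{l=m\}\qquad(l,m\in\Lambda_M).
\]
For each $d\ge0$, $\|b_m^{(d)}\|_\infty$ is bounded independently of $m$ and $M$.
\end{lemma}

\begin{proof}
After a translation, the interval is $[-2\rho,2\rho]$. Let $\beta$ be an even $C^\infty$ probability density supported in $[-\rho,\rho]$, and let $\hat\beta(z)\coloneqq\int\beta(y)e^{-zy}\,dy$. Take $M$ so large that $6\sum_{l\in\Lambda_M}1/l\le\rho$, and put
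\[
W_m(z)\coloneqq\hat\beta(z)\prod_{l\in\Lambda_M\setminus\{m\}}\left(1-\frac{z^2}{l^2}\right)\left(\frac{\sinh(2z/l)}{2z/l}\right)^2 .
\]
This function is entire, even, and real on $\R$. The factor of index $l$ has modulus at most $e^{6|z|/l}$, so $|W_m(z)|\le e^{2\rho|z|}$. At $z=i\xi$, with $x=\xi/l$, that factor equals
\[
(1+x^2)\,\frac{\sin^2x\,\cos^2x}{x^2}\le\cos^2x+\sin^2x=1 .
\]
So $|W_m(i\xi)|\le|\hat\beta(i\xi)|$. By the Paley--Wiener theorem, $W_m(z)=\int w_m(y)e^{-zy}\,dy$ for a real $w_m$ supported in $[-2\rho,2\rho]$. Fourier inversion shows that $w_m$ is smooth, with $\|w_m^{(d)}\|_\infty\le\int|\xi|^d|\hat\beta(i\xi)|\,d\xi$.

On the real axis, $\hat\beta$ and the hyperbolic factors are at least $1$. Hence
\[
|W_m(m)|\ge\pi_m\coloneqq\prod_{l\in\Lambda\setminus\{m\}}\min\big(1,|1-m^2/l^2|\big),
\]
and $\pi_m$ does not depend on $M$. We claim that $\pi_m=e^{-o(m)}$. The factors with $l\le m/2$ equal $1$. Those with $l>2m$ are at least $e^{-m/l}$, so their product is $e^{-o(m)}$. The number $\nu$ of remaining factors is at most $2m\sum_{l\in\Lambda,\,l>m/2}1/l=o(m)$. Each is at least $|l-m|/(2m)$, and the $i$-th smallest value of $|l-m|$ is at least $i/2$. Their product is therefore at least $\nu!/(4m)^\nu\ge(\nu/(4em))^\nu=e^{-o(m)}$, which proves the claim.

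For large $M$ we thus have $e^{2\rho m}|W_m(m)|\ge1$ for all $m\in\Lambda_M$. The functions $b_m\coloneqq w_m/(e^{2\rho m}W_m(m))$ have the required properties.
\end{proof}

\begin{lemma}\label{lem:coincide}
If $\tau_1<\tau_0<\tau_2$ and $\sigma_0\circ\sigma_2=\sigma_1\circ\sigma_0$, then $\tau_0=1/2$ and $\tau_1+\tau_2=1$.
\end{lemma}

\begin{proof}
Let $y=\sigma_\tau(-x)$ with $x\to+\infty$, so that $y\to+\infty$. From $\psi(y)-\psi(-x)=\tau(x+y)$ and $\psi(y)=y+\psi(-y)$ we get
\[
(1-\tau)y-\tau x=\psi(-x)-\psi(-y).
\]
With $\rho\coloneqq\tau/(1-\tau)$, it follows that $y/x\to\rho$ and
\begin{equation}\label{eq:asym}
\log\frac{y}{\rho x}=(1+o(1))\frac{e^{-x}}{\tau x}-(1+o(1))\frac{e^{-y}}{(1-\tau)y}.
\end{equation}
Taking inverses in the hypothesis gives $\sigma_2\circ\sigma_0=\sigma_0\circ\sigma_1$. For $x_1\to+\infty$, we may therefore define
\[
y_1\coloneqq\sigma_0(-x_1),\qquad y_2\coloneqq\sigma_1(-x_1),\qquad -x_2\coloneqq\sigma_0(y_2)=\sigma_2(y_1).
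\]
Add \eqref{eq:asym} for $(x_1,y_1,\tau_0)$ and $(x_2,y_2,\tau_0)$, and subtract it for $(x_1,y_2,\tau_1)$ and $(x_2,y_1,\tau_2)$. With $\rho_j=\tau_j/(1-\tau_j)$, the left side is the constant $\log(\rho_1\rho_2/\rho_0^2)$, while the right side tends to $0$. So $\rho_1\rho_2=\rho_0^2$, and the right side is identically zero.

Both $x_2/x_1$ and $y_2/y_1$ tend to $\rho_1/\rho_0<1$. The terms in $x_1$ and $y_1$ are thus negligible compared with those in $x_2$ and $y_2$, respectively, and we are left with
\[
\left(\frac1{\tau_0}-\frac1{\tau_2}+o(1)\right)\frac{e^{-x_2}}{x_2}=\left(\frac1{1-\tau_0}-\frac1{1-\tau_1}+o(1)\right)\frac{e^{-y_2}}{y_2}.
\]
Both brackets have positive limits and $y_2/x_2\to\rho_0$, so $y_2-x_2$ is bounded. Hence $\rho_0=1$ and $\rho_1\rho_2=1$, as claimed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:annihilate}]
\emph{Step 1: folding.} Let $J\coloneqq(t_0,\infty)$. For $f\in C_c^\infty(J)$, put $h\coloneqq f+(f\circ\sigma_0)\,\sigma_0'$. Then $h=f$ on $J$, and for every continuous $v$,
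\[
\int_\R hv\,dt=\int_Jf\,(v-v\circ\sigma_0)\,dt .
\]
The conditions for $\tau_0$ therefore hold for every $f$.

For $j\ge1$, the difference $\phi_j(t)-\phi_j(\sigma_0(t))=(\tau_0-\tau_j)(t-\sigma_0(t))$ has a constant strict sign on $J$. Let $\chi_j<\tilde\chi_j$ be the two functions $\phi_j$ and $\phi_j\circ\sigma_0$ on $J$. Thus $\chi_j=\phi_j$ if $\tau_j>\tau_0$, and $\chi_j=\phi_j\circ\sigma_0$ if $\tau_j<\tau_0$. In both cases, $\chi_j$ vanishes at the single point $z_j$ of $\{t_j,\sigma_0(t_j)\}\cap J$, its derivative has the sign of $t-z_j$, and it tends to infinity at $+\infty$. It remains to find $f\ne0$, supported in a compact subset of $J\setminus\{z_1,\dots,z_r\}$ that does not depend on $\Lambda$, with
\begin{equation}\label{eq:folded}
\int_Jf\,\big(e^{-m\chi_j}-e^{-m\tilde\chi_j}\big)\,dt=0\qquad(m\in\Lambda,\ 1\le j\le r).
\end{equation}
If $\tau_0=1/2$ and $\tau_i+\tau_j=1$, then $\sigma_0(t)=-t$ and $\phi_i=\phi_j\circ\sigma_0$. In that case $z_i=z_j$ and the conditions for $i$ and $j$ are identical. We discard one index from each such pair and relabel.

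\smallskip
\emph{Step 2: one interval for each level.} We claim that there are points $p_1,\dots,p_r\in J\setminus\{z_1,\dots,z_r\}$ with
\begin{equation}\label{eq:points}
\chi_j(p_j)<\chi_j(p_i)\qquad(i\ne j).
\end{equation}
If every $p_j$ is close enough to $z_j$, this holds for all pairs with $z_i\ne z_j$. The equality $z_i=z_j$ with $i\ne j$ requires $\tau_i$ and $\tau_j$ to lie on opposite sides of $\tau_0$, so at most two indices share a point.

Consider such a pair, with $\tau_i<\tau_0<\tau_j$, so that $z_j=t_j$. The analytic function $\phi_i\circ\sigma_0\circ\sigma_j-\phi_i\circ\sigma_0$ is not identically zero. Otherwise, Lemma~\ref{lem:reflect} would give $\sigma_0\circ\sigma_j=\sigma_i\circ\sigma_0$, and by Lemma~\ref{lem:coincide} one of the two indices would have been discarded. Hence, for all $p\ne z_j$ near $z_j$, the points $p$ and $\sigma_j(p)$ have equal values of $\chi_j$ and different values of $\chi_i$. Let $p_i$ be the one with the smaller value of $\chi_i$, and let $p_j$ be the other, moved slightly towards $z_j$. Both inequalities in \eqref{eq:points} hold for this pair, and the claim follows.

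Choose also $p_0\in J$, larger than all the $z_j$, with $\chi_j(p_0)>\chi_j(p_j)$ for every $j\ge1$. By continuity, there are disjoint nondegenerate compact intervals $I_i\ni p_i$, $0\le i\le r$, contained in $J\setminus\{z_1,\dots,z_r\}$, and $\eta>0$, such that, with $I\coloneqq\bigcup_iI_i$ and $y_j\coloneqq\max_{I_j}\chi_j$,
\begin{equation}\label{eq:dominate}
\chi_j\ge y_j+\eta\ \text{ on }I\setminus I_j,\qquad\tilde\chi_j\ge y_j+\eta\ \text{ on }I\qquad(1\le j\le r).
\end{equation}
We set $K\coloneqq I\cup\sigma_0(I)$. This set depends only on the levels and contains none of the $t_j$.

\smallskip
\emph{Step 3: solving the equations.} Up to a positive factor, the left side of \eqref{eq:folded} is
\[
L_{j,m}f\coloneqq\int_Jf\,\big(e^{-m(\chi_j-y_j)}-e^{-m(\tilde\chi_j-y_j)}\big)\,dt .
\]
For $1\le i\le r$, $\chi_i$ is a diffeomorphism near $I_i$. Apply Lemma~\ref{lem:biorth} on $\chi_i(I_i)$ to obtain functions $b_{i,l}$, $l\in\Lambda_M$. Let $f_{i,l}\coloneqq(b_{i,l}\circ\chi_i)\,|\chi_i'|$ on $I_i$, and $f_{i,l}\coloneqq0$ elsewhere. These functions are smooth, and their derivatives of each order are bounded uniformly in $l$ and $M$. A change of variables and \eqref{eq:dominate} give
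\[
\big|L_{j,m}f_{i,l}-\mathbb I\{(i,l)=(j,m)\}\big|\le Ce^{-\eta m}\qquad(1\le i,j\le r;\ l,m\in\Lambda_M),
\]
with $C$ independent of $M$. Fix $M$ so large that $Cr\sum_{m\ge M}e^{-\eta m}<1$. As an operator on $\ell^1(\{1,\dots,r\}\times\Lambda_M)$, the matrix $(L_{j,m}f_{i,l})$ is then at distance less than $1$ from the identity, so it is invertible.

Let $f_0$ be smooth and supported in $I_0$. By \eqref{eq:dominate}, the family $(L_{j,m}f_0)$ belongs to this $\ell^1$ space. So there is a unique $(v_{i,l})\in\ell^1$, depending linearly on $f_0$, such that
\[
f\coloneqq f_0+\sum_{i,l}v_{i,l}f_{i,l}
\]
satisfies $L_{j,m}f=0$ for all $j$ and all $m\in\Lambda_M$. The series converges uniformly with all its derivatives. Thus $f$ is smooth, supported in $I$, and equal to $f_0$ on $I_0$. The equations with $m\in\Lambda\setminus\Lambda_M$ are finitely many linear conditions on $f_0$, which ranges over an infinite-dimensional space. Some $f_0\ne0$ satisfies them, and the corresponding $f$ solves \eqref{eq:folded}.
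\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{pf:finite}

We use Jackson's theorem in $L^1$ \citep[Chapter~7]{devore} in the following form, obtained from the periodic statement by setting $w=(1+\cos\omega)/2$. If $v$ has total variation $V$ on $[0,1]$ and $d\ge1$, there is a polynomial $p$ of degree less than $d$ with
\begin{equation}\label{eq:jackson}
\int_0^1\frac{|v(w)-p(w)|}{\sqrt{w(1-w)}}\,dw\le\frac{CV}{d},
\end{equation}
where $C$ is an absolute constant.

\begin{proof}
The first inequality is Lemma~1 of \citet{laplante}, and also follows from Lemma~\ref{lem:beta}. For the second, we may assume that $N$ is large and that $\tau_1<\tau_2$, where $\tau_i=1-\alpha_i$. All constants depend only on the two levels.

When $\theta_{n,\alpha}=0$, validity forces $c_{n,\alpha}(X)=\bar c_{n,\alpha}$ almost surely. Fix $x$ outside the resulting finitely many null sets, put $h=h_x$, and let $H$ be a primitive of $h$. By Assumption~\ref{ass:cont}, $h+\psi'=F_{S\mid X=x}\circ Q\circ\psi'$ is nondecreasing with values in $[0,1]$. In particular,
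\[
|h|\le1,\qquad -e^t\le h(t)\le e^{-t}.
\]
Since $Q(u)\le v\le Q(u')$ whenever $u<F_S(v)<u'$, monotonicity also gives $d_{KS}(F_{S\mid X=x},F_S)\le\sup|h|$.

\smallskip
\emph{Step 1: approximate symmetry.} Let $\tau\in\{\tau_1,\tau_2\}$ have denominator $q$, and put $w(t)\coloneqq e^{-q\phi_\tau(t)}\in(0,1]$. The sizes with $m=jq$ give $\int hw^j\,dt=0$ for $1\le j\le d\coloneqq\lfloor(N+1)/q\rfloor$. That is, $\int h\,p(w)\,w\,dt=0$ for every polynomial $p$ of degree less than $d$.

The image of $w\,dt$ under $w$ has density $\sum1/(q|\phi_\tau'|)$, summed over the two preimages. This is at most $C(1-w)^{-1/2}$, because
\[
\sqrt{1-w(t)}\le C\min(1,|t-t_\tau|)\le C|\phi_\tau'(t)|.
\]
Fix $t$, let $y=w(t)$, and apply \eqref{eq:jackson} to $v(w)=\mathbb I\{w\ge y\}/w$, whose variation is at most $2/y$. We obtain
\[
|H(\sigma_\tau(t))-H(t)|=\left|\int_\R h\,\big(v(w)-p(w)\big)\,w\right|\le\frac{C}{yd}\le\frac{Ce^{C|t|}}{N}.
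\]
The linear growth of $\phi_\tau$ gives $|\sigma_\tau(t)|\le C(1+|t|)$. Hence $T=\sigma_2\circ\sigma_1$ satisfies
\begin{equation}\label{eq:approx}
|T^{\pm1}(t)|\le C(1+|t|),\qquad|H(T^{\pm1}(t))-H(t)|\le Ce^{C|t|}/N .
\end{equation}

\smallskip
\emph{Step 2: transport to the tails.} Let $\gamma\coloneqq8(\tau_2-\tau_1)$, $0<\delta\le\gamma$, $R\ge1$ and $t\ge-R$. Let $j\ge0$ be the least integer with $T^j(t)\ge R$. By Lemma~\ref{lem:reflect}, $j\le2R/\gamma+1$, and for $i<j$,
\[
-R\le T^i(t)\le T^i(t+\delta)\le T^{i+1}(t)\le CR .
\]
Applying \eqref{eq:approx} along both orbits, we find a constant $C_0$ such that
\[
\int_t^{t+\delta}h\le\int_{T^j(t)}^{T^j(t+\delta)}h+\frac{e^{C_0R}}N\le e^{-R}+\frac{e^{C_0R}}N .
\]
Take $R=(\log N)/(C_0+1)$ and $\delta=\gamma e^{-R/2}$. Since $h+\psi'$ is nondecreasing and $\psi''\le1/4$,
\[
h(t)\le\frac1\delta\int_t^{t+\delta}h+\frac\delta4\le Ce^{-R/2}\qquad(t\ge-R).
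\]
For $t<-R$, the same monotonicity gives $h(t)\le h(-R)+e^{-R}$.

For the lower bound, take $t\le R$ and move $[t-\delta,t]$ by $T^{-1}$ until its right endpoint is at most $-R$. Using $h(t)\ge-e^t$, the same estimates give $\int_{t-\delta}^th\ge-2e^{-R}$, and so $h(t)\ge-Ce^{-R/2}$. For $t>R$ we have $h(t)\ge h(R)-e^{-R}$. Thus $\sup|h|\le CN^{-\kappa}$ with $\kappa=1/(2C_0+2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}\label{pf:limits}

\begin{proof}
(i) Let $A$ be the set of $\alpha\in[\varepsilon,1-\varepsilon]$ with $\operatorname{dist}(m\alpha,\mathbb Z)\ge\varepsilon/m^2$ for all $m\ge2$. It is compact, with measure at least $1-2\varepsilon-2\varepsilon\sum_{m\ge2}m^{-2}\ge1-4\varepsilon$. Take a nonzero $h\in C_c^\infty(\R)$ supported in $\{\psi'\le\varepsilon/2\}$. For $\alpha\in A$ and $t$ in the support, we have $t<t_\tau$, and $\phi_\tau(t)\ge\varepsilon^2/2$ by Pinsker's inequality. Hence, uniformly in $n$ and $\alpha\in A$,
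\[
|D_{n,\alpha}(h)|\le\|h\|_1\sqrt m\,e^{-m\varepsilon^2/2}\le C\varepsilon/m^3\le C\theta_{n,\alpha}/m .
\]
The model \eqref{eq:model}, with small $\delta$, has the required properties.

(ii) Write $k_n=\lceil(n+1)\tau\rceil$. Choose $n_0$ such that $k_{n_0}\le n_0$ and the identity holds for all $n\ge n_0$. Define $\Gamma$ as in Appendix~\ref{pf:main}. By Lemma~\ref{lem:beta}, the bounded function $\Gamma\circ Q$ is orthogonal on $(0,1)$ to
\[
P_n(u)\coloneqq u^{k_n-1}(1-u)^{n-k_n},\qquad n\ge n_0 .
\]
Both exponents are nondecreasing in $n$, so $P_n/P_{n_0}$ is a polynomial of exact degree $n-n_0$. Therefore $(\Gamma\circ Q)\,P_{n_0}$ is orthogonal to all polynomials, and $\Gamma\circ Q=0$ almost everywhere. Step 3 of the proof of $(2)\Rightarrow(1)$ in Appendix~\ref{pf:main} then gives pivotality.
\end{proof}

\end{document}
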